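# A Cube-Root Limit on Batching for Q-Learning under State Corruption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maity and Mitra recently proposed a batched $Q$-learning algorithm for Huber-corrupted feedback. Their error bound contains a bias of order $\varepsilon_{\mathcal Y}/(1-\gamma)^2$, where $\varepsilon_{\mathcal Y}$ is the probability that a next-state report is corrupted. We determine when batched learning from a single trajectory can remove this bias. With $T$ samples in epochs of length $H\gtrsim\log T$, the minimax error over all batched learners scales in $H$ and $T$ as $\min\{1,\sqrt{H^3/T}\}$. The bias can therefore be removed if and only if $H=o(T^{1/3})$. Above this scale it is unimprovable up to a universal constant, both for estimating $Q^*$ and for learning a policy. The lower bound uses a three-state MDP, its mirror image, and an adversary that operates a queue. The matching algorithm uses no next-state reports at all.

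## I. Introduction

Many reinforcement learning (RL) algorithms process their data in batches. Averaging over a batch lowers variance and saves communication, but it discards the order in which the transitions occurred. For clean data this is harmless, since transition counts are sufficient statistics. We show that under corruption the lost order can decide whether learning is possible.

**The Setting.** We use the corruption model of Maity and Mitra [1]. Each sample contains a correct state-action pair, together with reports of the reward and the next state. An adversary controls these reports with probabilities $\varepsilon_{\mathcal R}$ and $\varepsilon_{\mathcal Y}$. The algorithm of [1], `BR-Async-Q`, uses logarithmically many epochs. It is analyzed for independent samples, and the authors point to blocking arguments for the single-trajectory case.

A trajectory, however, is more informative than independent samples, because the true successor of each sample is the current state of the next one. Without batching, state corruption therefore costs nothing. Without corruption, batching costs nothing. We ask: *what do the two cost together?*

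**Related Work.** Maity and Mitra give lower bounds for corrupted rewards [2] and for corrupted agents in federated $Q$-learning [3], while [1] gives none for corrupted states. Lower bounds for offline RL with corrupted tuples appear in [4]. The usual method is to make two contaminated one-sample distributions coincide [5]. That method is insufficient here, since the clean visit counts alone identify the MDP as the number of epochs grows.

Markov chains have been estimated from population counts [6], [7] and from unordered snapshots [8]. Our algorithm shares its use of lagged second moments with [6], where counts are aggregated over independent individuals rather than over time. The weakening of correlations under temporal aggregation is classical [9]. We know of no earlier minimax rate for the problem studied here. Our contributions are the following.

- **Lower Bound.** If there are at most $(\beta T)^{2/3}$ epochs, where $\beta\asymp\min\{\varepsilon_{\mathcal Y},1-\gamma\}$, every batched learner incurs an error of order $\min\{\varepsilon_{\mathcal Y}/(1-\gamma)^2,\,1/(1-\gamma)\}$. With more epochs, the error cannot decay faster than $\sqrt{H^3/T}$ (Theorem 1).
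- **Matching Algorithm.** A closed-form estimator of the transition kernel attains the rate $\sqrt{H^3/T}$, even if every next-state report is corrupted (Theorem 2).

## II. Background and Problem Formulation

Consider a finite discounted MDP $(\mathcal S,\mathcal A,\mathcal P,R,\gamma)$ with $|R|\le\bar R$ and reward variances at most $\bar\sigma^2$. A behavior policy $\mu$ generates one stationary trajectory $(s_t,a_t)$. Given the trajectory, the rewards are independent draws from the reward laws of the visited pairs.

We assume that the state-action chain is irreducible and aperiodic. Let $M$ be its transition matrix, $\lambda$ its stationary law, $\lambda_{\min}=\min_x\lambda(x)$, and $d=|\mathcal S||\mathcal A|$. Its mixing time $\tau$ is the least $t\ge1$ with $\max_x \mathrm{TV}(M^t(x,\cdot),\lambda)\le1/4$.

**Corrupted Observations.** Sample $t$ is $(s_t,a_t,\tilde r_t,\tilde s_{t+1})$. Coins that are independent of the past, the trajectory and the clean rewards corrupt the two reports with probabilities $\varepsilon_{\mathcal R}$ and $\varepsilon_{\mathcal Y}$. As in [1], the adversary chooses corrupted values using the history.

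**Batched Learners.** Split the $T=KH$ samples into $K$ consecutive epochs of length $H$. For each $(s,a)$, the *summary* of an epoch records the list of reward reports and the number of times each next state was reported. A *batched learner* is any randomized function of the ordered sequence of $K$ summaries. Its memory and computation are unrestricted.

This class contains `BR-Async-Q`, whose look-ahead estimate is a symmetric average over the reported states. It also contains mini-batch $Q$-learning and model-based plug-in methods.

**Problem 1.** As a function of $H$ and $T$, how small can a batched learner make $\|\hat Q-Q^*\|_\infty$?

Below, $c$ and $C$ are positive universal constants that may change from line to line. For matrices, $\|\cdot\|$ is the maximum absolute row sum. For random variables, $\|\cdot\|_p$ is the $L^p$ norm, with vectors measured in the $\ell_1$ norm $|\cdot|$. Besides textbook inequalities, we use two published results.

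- **(F1)** [10, Cor. 2.10] The number $N$ of visits to a given pair in $L$ steps satisfies $\mathbb P(|N-\mathbb EN|\ge y)\le2\exp(-2y^2/(9\tau L))$.
- **(F2)** [11], [1, Thm. 1] Take $N\ge C\log(8/\delta)$ i.i.d. samples of variance at most $\bar\sigma^2$, each corrupted independently with probability $\varepsilon\le c$. With probability at least $1-\delta$, the trimmed mean has error at most $C\bar\sigma(\sqrt\varepsilon+\sqrt{\log(8/\delta)/N})$.

## III. Two Ways of Hiding a Sample

Our lower bound needs two tools, both proved in the Appendix. Fix an integer $n\ge2$. A *mask* is a vector $Z\in\{0,\dots,n\}^6$ with independent coordinates, each equal to $z$ with probability proportional to $\min\{z,n-z\}^2$.

**Lemma 1 (Masking).** *Let $S\in L^4$, let $D$ be a random vector in $\mathbb Z^6$, and let $\mathcal G$ be a $\sigma$-field. Let $Z$ be a mask independent of $(S,D,\mathcal G)$, and let $D'$ be a conditionally independent copy of $D$ given $\mathcal G$. Then*
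$$\big\|\mathbb E[S\mid\mathcal G,D-Z]-\mathbb E[S\mid\mathcal G]\big\|_2\le\frac8n\,\|S\|_4\,\|D-D'\|_4 .$$

The second tool hides a sample in a multiset, as in privacy amplification by shuffling [12]. A single multiset attenuates a signal by $n^{-1/2}$. A signal carried only by the dependence between hidden samples is attenuated by $n^{-1}$.

**Lemma 2 (Shuffling).** *Let $(X_1,X_1',\chi_1)$ have density $h\le7$ with respect to a discrete product law $\rho_1\otimes\rho_2\otimes\rho_3$. Let $S\in L^4$ satisfy*
$$\mathbb E[S\mid X_1]=\mathbb E[S\mid X_1']=\mathbb E[S\mid\chi_1]=0 .$$
*Independently of these, draw i.i.d. triples $(X_i,X_i',\chi_i)$, $2\le i\le n$, from the product law. Let $\mathcal X$ consist of the three multisets $\{X_i\}_{i\le n}$, $\{X'_i\}_{i\le n}$ and $\{\chi_i\}_{i\le n}$. Then $\|\mathbb E[S\mid\mathcal X]\|_2\le C\|S\|_4/n$.*

## IV. The Hard Instance and the Proposed Algorithm

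Let $\gamma\in[1/2,1)$ and $\varepsilon_{\mathcal Y}\in(0,1/2)$. Set
$$\beta=\min\{\varepsilon_{\mathcal Y}/48,\ 1-\gamma\},\qquad n=\lfloor\beta H/100\rfloor .$$

**The MDPs.** The states are $\{-1,0,1\}$, with addition modulo 3. For $|\theta|\le1/50$, let $P_\theta$ be the Markov kernel driven by the following i.i.d. *moves*.

| Move | Probability | Next state |
|---|---|---|
| reset | $\beta$ | uniform |
| up | $\beta(1+\theta)/2$ | $s+1$ |
| down | $\beta(1-\theta)/2$ | $s-1$ |
| pause | $1/2$ | $s$ |
| rest | $1/2-2\beta$ | $s$ |

Note that $P_{-\theta}$ is the time reversal of $P_\theta$. The MDP $\mathcal M_\theta$ has actions $\{\mathrm{hold},\mathrm{go}\}$, deterministic rewards $R(s,a)=\bar Rs$, and transitions
$$\mathcal P(\cdot\mid\pm1,a)=P_\theta(\pm1,\cdot),\qquad \mathcal P(\cdot\mid0,\mathrm{hold})=\delta_0,\qquad \mathcal P(\cdot\mid0,\mathrm{go})=2P_\theta(0,\cdot)-\delta_0 .$$
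The behavior policy is uniform, so the states follow $P_\theta$. Hence $\lambda_{\min}=1/6$, and the resets give $\tau\le2/\beta$.

We generate the trajectory from the moves. At state $0$, the action is hold exactly when the move is a pause. At states $\pm1$, the action is an independent fair coin.

**The Adversary.** Rewards are left intact. Give each step an independent *mark* $w_t$, equal to $\circ$ if its state report is uncorrupted. On corrupted steps the adversary draws $w_t\in\{-1,0,1\}$ so that, unconditionally, $\mathbb P(w_t=1)=\mathbb P(w_t=-1)=24\beta$.

There are six *edges* $e=(s,j)$ with $j=\pm1$. A step with $s_t=s$ is

- an *arrival* for $e$ if $w_t=\circ$ and $s_{t+1}=s+j$;
- a *service* for $e$ if $w_t=j$ and the step is not a hold at state $0$.

The adversary keeps a backlog $b(e)$ for each edge. At the start of every epoch it sets $b$ to a fresh mask $Z$. After an arrival for $e$, it increases $b(e)$ by one. At a service for $e$, it reports $s+j$ if $b(e)=0$; otherwise it reports $s$ and decreases $b(e)$ by one. At all other corrupted steps it reports $s_t$.

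In effect, it cancels each genuine jump by omitting a later fake one. It needs to know the epoch schedule, but neither $\theta$ nor the future.

Suppose an epoch has $A(e)$ arrivals and $F(e)$ services. Then the backlog is decreased $Z(e)+A(e)-b_{\rm end}(e)$ times, so the number of reported jumps along $e$ is
$$\tilde N(e)=F(e)+b_{\rm end}(e)-Z(e).\tag{1}$$

**The Algorithm.** Our algorithm, `Count-Q`, applies to every MDP of Section II. It takes a block length $L$ that is a multiple of $H$.

1. Merge epochs into blocks of length $L$, and group these into $m=\lfloor T/(3L)\rfloor$ consecutive triples. Let $N_i,N_i'\in\mathbb R^d$ be the state-action visit counts in the second and third blocks of triple $i$, with averages $\bar N,\bar N'$.
2. Set $\hat\lambda=\bar N/L$ and
$$\hat\Gamma=\mathrm{diag}(\hat\lambda)^{-1}\Big(\frac1m\sum_iN_iN_i'^\top-\bar N\bar N'^\top\Big).$$
3. Let $W$ be the principal square root of $I+4\hat\Gamma$. Set $\hat M=(W-I)(W+I)^{-1}+\mathbf 1\hat\lambda^\top$.
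4. For each pair $x$, let $\hat{\mathcal P}(\cdot\mid x)$ be an $\ell_1$-nearest probability vector to $\sum_{a'}\hat M(x,(\cdot,a'))$. Let $\hat R(x)$ be the trimmed mean of its reward reports.
5. Return the optimal $Q$-function of $(\hat{\mathcal P},\hat R)$, or $0$ if some step is undefined.

## V. Main Results and Discussion

**Theorem 1 (Lower bound).** *Let $\gamma,\varepsilon_{\mathcal Y},\beta$ be as in Section IV, and suppose $\beta H\ge C\log(2K)$. There is a $\theta>0$ with the following property. Against the adversary above, every batched learner satisfies*
$$\|\hat Q-Q^*\|_\infty\ \ge\ c\,\frac{\bar R\beta}{(1-\gamma)^2}\,\min\Big\{1,\ \beta\sqrt{\frac{H^3}{T}}\Big\}$$
*with probability at least $1/3$ on one of $\mathcal M_\theta,\mathcal M_{-\theta}$. For a learner that returns a stationary policy $\hat\mu$, possibly randomized, the same holds for $V^*(0)-V^{\hat\mu}(0)$.*

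**Theorem 2 (Upper bound).** *Let $\delta\in(0,1/2)$, $\iota=\log(8d/\delta)$, and $L\ge C\tau\log(T/\delta)$. Suppose $\varepsilon_{\mathcal R}\le c$ and*
$$\eta:=\frac{d\tau^2}{\lambda_{\min}}\sqrt{\frac{L^3\iota}{T}}\le\frac c\tau .$$
*Then, for every $\varepsilon_{\mathcal Y}\in[0,1]$, the output of* `Count-Q` *satisfies, with probability at least $1-\delta$,*
$$\|\hat Q-Q^*\|_\infty\le\frac{C\bar R\,\eta}{(1-\gamma)^2}+\frac{C\bar\sigma}{1-\gamma}\Big(\sqrt{\frac{\iota}{\lambda_{\min}T}}+\sqrt{\varepsilon_{\mathcal R}}\Big).$$

**Discussion.**

- **The minimax rate.** Fix $\gamma,\varepsilon_{\mathcal Y}$ as in Theorem 1, fix $\bar R,\bar\sigma$, and let $\varepsilon_{\mathcal R}=0$. Consider all instances obeying fixed bounds on $d$, $1/\lambda_{\min}$ and $\tau$, large enough to include $\mathcal M_{\pm\theta}$. For $H$ above a constant multiple of $\log T$, take $L=H$. The theorems show that the minimax error at confidence $3/4$ is
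$$\Theta\big(\min\{1,\sqrt{H^3/T}\}\big),$$
with constants depending on the fixed parameters. Shorter epochs can be merged into blocks of length $O(\log T)$. So uniformly consistent batched learning is possible **if and only if $H=o(T^{1/3})$**, or equivalently $K/T^{2/3}\to\infty$.

- **Consequence for `BR-Async-Q`.** For $K\le(\beta T)^{2/3}$, Theorem 1 gives an error of at least
$$c\bar R\min\Big\{\frac{\varepsilon_{\mathcal Y}}{(1-\gamma)^2},\ \frac1{1-\gamma}\Big\}.\tag{2}$$
For large $T$, this covers the choice $K=\lceil2\log T/(1-\gamma)\rceil$ in [1]. No change of step size, and no better estimator applied to the summaries, can improve the dependence on $\varepsilon_{\mathcal Y}$ or $\gamma$. The level (2) is also attainable. By the martingale law of large numbers, the report frequencies have limiting $\ell_1$ error at most $2\varepsilon_{\mathcal Y}$. One then uses (6) below, or outputs $0$.

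- **The origin of the cube.** The state counts of one epoch do not reveal the direction of time. Counts in adjacent epochs do, but their correlation is only of order $1/H$. The epoch boundaries thus carry total information of order $K/H^2=T/H^3$. The proof shows that no other statistic, including the reports, does better.

**Remark 1.** In the independent sampling model of [1], the bound (2) holds for every learner and every $T$. The MDPs $\mathcal M_{\pm1/50}$ have the same $\lambda$, and their transition rows are within total variation $\varepsilon_{\mathcal Y}$. The standard argument [5] then makes their samples identically distributed, and Lemma 3 applies.

## VI. Lower-Bound Analysis

We first separate the values of the two MDPs. We then bound the information carried by one epoch boundary, and reduce the whole data set to independent boundaries. Throughout, $0<\theta\le1/50$, and $n$ exceeds a large constant.

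**Lemma 3 (Separation).** *Let $v=\bar R\beta\theta/(32(1-\gamma)^2)$. The values of $Q^*(0,\mathrm{hold})$ in $\mathcal M_{\pm\theta}$ differ by at least $v/2$. For every stationary policy, its suboptimalities at state $0$ in the two MDPs sum to at least $v$.*

*Proof.* Only the probability $y$ of choosing go at state $0$ affects a policy's value. Write $V_\theta^y$ for its value at $0$.

The function $s\mapsto e^{2\pi\mathrm is/3}$ has imaginary part $\sqrt3s/2$. It is an eigenfunction of $P_\theta$ with eigenvalue $z=1-\frac52\beta+\mathrm i\frac{\sqrt3}2\beta\theta$. Since $|1-\gamma z|\le1-\gamma+3\beta\le4(1-\gamma)$,
$$V_\theta^{1/2}=\frac{2\bar R}{\sqrt3}\,\mathrm{Im}\frac1{1-\gamma z}=\frac{\bar R\gamma\beta\theta}{|1-\gamma z|^2}\ge v .$$

Also $V_\theta^0=0$. By the performance difference identity, $V_\theta^y$ is the product of $y$, the discounted number of visits to $0$, and the advantage of go under the always-hold policy. Its sign is therefore the same for all $y>0$, so $V_\theta^y\ge0$.

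The reflection $s\mapsto-s$ gives $V_{-\theta}^y=-V_\theta^y$. Thus $V^*_\theta(0)\ge v$ and $V^*_{-\theta}(0)=0$. Both claims follow, using $Q^*(0,\mathrm{hold})=\gamma V^*(0)$ for the first. ∎

Call reset, up and down moves *exits*. The *label* of a step consists of its state, its mark, and whether its move is a pause, a rest or an exit. The *tally* of a run of steps is its vector of label counts.

A *piece* is a run that starts at a uniform state and ends with its first reset. It records states, moves and marks, but not the destination of that reset. Let $\nu_\theta$ be its law. The number $J$ of up and down moves in a piece satisfies $\mathbb P(J=j)=2^{-j-1}$.

**Lemma 4 (Reversal).** *The tally of a piece has the same law $\bar\nu$ under $\nu_\theta$ and $\nu_{-\theta}$.*

*Proof.* Cut the piece after each exit. Each resulting sojourn stays at one state. The sojourns' lengths, marks and pause/rest patterns are i.i.d. and independent of their states $(x_0,\dots,x_J)$. Because $x_0$ is uniform, this state sequence under $-\theta$ has the law of its reversal under $\theta$. Reversing the order of the sojourns preserves the tally. ∎

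**The Cell at a Boundary.** Extend the trajectory and the marks to a two-sided stationary process, and fix a boundary $t_k=kH$. Cut time after every reset and between steps $t_k-1$ and $t_k$. Number the resulting runs outward from the boundary, as $\xi_1,\xi_2,\dots$ on the left and $\xi_1',\xi_2',\dots$ on the right. In $\xi_1$, record the last move as a reset, whatever it was.

The *junction* $\zeta$ consists of $\xi_1$, its true last move, and $\xi_1'$. Let $\omega_\theta$ be its law. Since the moves are i.i.d. and resets have uniform destinations:

- every $\xi_i$ and $\xi_i'$ has law $\nu_\theta$;
- $\zeta$ and the pieces with $i\ge2$ are mutually independent;
- $(\xi_1,\xi_1')$ has density $3P_\theta(s_{t_k-1},s_{t_k})\le3$ with respect to $\nu_\theta\otimes\nu_\theta$.

Let $X_i,X_i'$ be the tallies of $\xi_i,\xi_i'$. Let $\chi_1$ indicate that step $t_k-1$ is a pause at state $0$. It is $\mathrm{Bern}(1/6)$ under both signs of $\theta$.

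Let $\Sigma_e(r)$ be the number of arrivals minus the number of services for $e$ during steps $r,\dots,t_k-1$, with $\Sigma_e(t_k)=0$. Define
$$D(e)=\max_r\Sigma_e(r)-\chi_1\mathbf 1\{e=(0,w_{t_k-1})\},\tag{3}$$
where $r$ runs from the first step of $\xi_n$ to $t_k$. The second term corrects for the spurious service that can arise when the last move is recorded as a reset.

The *cell* consists of $\zeta$, the pieces $\xi_i,\xi_i'$ for $2\le i\le n$, and the mask $Z$ of the epoch ending at $t_k$ (a dummy mask if $k=0$). We add independent coins $\chi_2,\dots,\chi_n\sim\mathrm{Bern}(p)$, where $p=1/(2-4\beta)$. With $\mathcal X$ as in Lemma 2, the *view* of the cell is
$$O=(\mathcal X,\ D-Z).$$

To control $D$, let $E_i$ and $F_i(e)$ count the exits and the services for $e$ in the tally $X_i$. For $i\ge2$, put
$$\Lambda_i(e)=E_1+E_i+\sum_{l=2}^{i-1}\big(E_l-F_l(e)\big).$$

**Lemma 5 (The queue forgets).** *We have $\Sigma_e(r)\le E_1$ for $r$ in $\xi_1$, and $\Sigma_e(r)\le\Lambda_i(e)$ for $r$ in $\xi_i$, $i\ge2$. Whenever the $X_i$ are i.i.d. with law $\bar\nu$,*
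$$\mathbb P\big(\Lambda_i(e)>y-i\big)\le Ce^{-c(y+i)}\qquad(y\ge0,\ i\ge2).$$

*Proof.* Every arrival is an exit, which proves the first claim.

Next, $\mathbb EE_i=2$. A piece has mean length $1/\beta$, and each of its steps is a service for $e$ with probability at least $\frac13\cdot\frac12\cdot24\beta$. Hence $\mathbb EF_i(e)\ge4$. Comparing the rates of marks and resets gives $\mathbb P(F_i(e)>j)\le(24/25)^j$, while $\mathbb P(E_i>j)=2^{-j}$.

Thus $E_i-F_i(e)$ has mean at most $-2$ and universal exponential tails. A Taylor expansion gives a universal $a>0$ with $\mathbb Ee^{a(E_i-F_i(e))}\le e^{-3a/2}$ and $\mathbb Ee^{aE_i}\le2$. Markov's inequality bounds the stated probability by $4e^{-a(y-i)}e^{-3a(i-2)/2}$. ∎

**Lemma 6 (Information at one boundary).** *Let $q_1$ and $q_0$ be the laws of $O$ under $\theta$ and $-\theta$. Then $\|\sqrt{q_1}-\sqrt{q_0}\|_{\ell_2}\le C\theta/n$.*

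*Proof.* For $u\in[0,1]$, draw the components of the cell independently, with
$$\zeta\sim\omega^{(u)}=u\omega_\theta+(1-u)\omega_{-\theta},\qquad \xi_i\sim\nu^{(u)}=u\nu_\theta+(1-u)\nu_{-\theta}\quad(2\le i\le n).$$
The pieces $\xi_i'$ with $i\ge2$ enter $O$ only through their tallies, so by Lemma 4 we may keep their law fixed. Let $q_u$ be the resulting law of $O$. For every $u$, the tallies $X_1,\dots,X_n$ are i.i.d. with law $\bar\nu$. Lemma 5 therefore applies, and gives $\|D\|_8\le C$.

Define the scores
$$S_1=\frac{\omega_\theta-\omega_{-\theta}}{\omega^{(u)}}(\zeta),\qquad S_i=\frac{\nu_\theta-\nu_{-\theta}}{\nu^{(u)}}(\xi_i)\quad(2\le i\le n).$$
Each $q_u(o)$ is a polynomial in $u$, with derivative $q_u(o)\sum_i\mathbb E[S_i\mid O=o]$. By Minkowski's inequality,
$$\|\sqrt{q_1}-\sqrt{q_0}\|_{\ell_2}\le\frac12\int_0^1\sum_{i=1}^n\big\|\mathbb E[S_i\mid O]\big\|_2\,du.\tag{4}$$

Let $\kappa=(1+\theta)/(1-\theta)$. Changing the sign of $\theta$ multiplies the probability of each up or down move by $\kappa^{\pm1}$. Therefore
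$$|S_1|\le\kappa^{J(\xi_1)+J(\xi_1')+1}-1,\qquad|S_i|\le\kappa^{J(\xi_i)}-1\quad(i\ge2).$$
Since $\kappa^j-1\le3\theta j\kappa^j$ and $\kappa^8<3/2$, the geometric law of $J$ gives $\|S_i\|_4\le C\theta$ for all $i$. For $i=1$, this step also uses Cauchy–Schwarz.

*The junction.* The triple $(X_1,X_1',\chi_1)$ has density at most $3/(1-p)\le7$ with respect to $\bar\nu\otimes\bar\nu\otimes\mathrm{Bern}(p)$. Each coordinate has the same law under $\omega_\theta$ and $\omega_{-\theta}$, so $S_1$ has conditional mean zero given any one of them. Lemma 2 gives $\|\mathbb E[S_1\mid\mathcal X]\|_2\le C\theta/n$. Lemma 1 with $\mathcal G=\sigma(\mathcal X)$ then gives $\|\mathbb E[S_1\mid O]\|_2\le C\theta/n$.

*The other pieces.* Fix $i\ge2$. Let $\mathcal G_i$ be generated by $X_i$ and all components of the cell except $\xi_i$ and $Z$. Then $\mathcal X$ is $\mathcal G_i$-measurable, and $\mathbb E[S_i\mid\mathcal G_i]=0$ by Lemma 4.

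Obtain $D'$ by resampling $\xi_i$ given its tally. This changes none of the $\Lambda_l(e)$, and it changes no $\Sigma_e(r)$ with $r$ in $\xi_1,\dots,\xi_{i-1}$. The maximum in (3) is nonnegative. Hence $D'=D$ unless $\Lambda_l(e)>0$ for some $e$ and some $l\ge i$. By Lemma 5,
$$\|D-D'\|_4\le2\|D\|_8\,\mathbb P(D\ne D')^{1/8}\le Ce^{-ci}.$$
Lemma 1 and conditional Jensen now give $\|\mathbb E[S_i\mid O]\|_2\le C\theta e^{-ci}/n$. Summing in (4) proves the lemma. ∎

**Lemma 7 (Reduction to independent boundaries).** *The total variation distance between the laws of the $K$ summaries under $\mathcal M_\theta$ and $\mathcal M_{-\theta}$ is at most*
$$\mathrm{TV}\big(q_1^{\otimes(K+1)},q_0^{\otimes(K+1)}\big)+CKe^{-cn}.$$

*Proof.* We simulate the summaries from $K+1$ independent views, by a procedure that is the same for both signs.

*Step 1: expressing the summaries.* A summary is determined by the state counts, the number of pauses at $0$, the six counts $\tilde N(e)$, and independent fair coins that assign the actions at $\pm1$.

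Let $\mathcal E$ be the event that each cell, at $t_0,\dots,t_K$, extends fewer than $H/3$ steps on either side of its boundary. A Chernoff bound on the number of resets gives $\mathbb P(\mathcal E^c)\le CKe^{-cn}$. On $\mathcal E$, the epoch ending at $t_k$ consists of the right half of cell $k-1$, a *middle run* of length at least $H/3$, and the left half of cell $k$.

Unrolling Lindley's queue recursion [13] gives
$$b_{\rm end}(e)=\max\Big\{Z(e)+\Sigma_e(t_{k-1}),\ \max_{t_{k-1}\le r\le t_k}\Sigma_e(r)\Big\}.$$
By Lemma 5, except with probability $CKe^{-cn}$, we have $\Lambda_i(e)\le-i$ at every boundary, for all $e$ and all $i>n$. Since $Z(e)\le n$, on $\mathcal E$ the final backlog then equals the maximum in (3).

Add the tallies of the three parts of the epoch. The state counts can be read from this total. The number of pauses at $0$ is the number in the total plus $\chi_1$. By (1) and (3), $\tilde N(e)$ is the number of services in the total plus $D(e)-Z(e)$.

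*Step 2: decoupling.* Consider a second experiment that draws the $K+1$ cells independently. On $\mathcal E$, it fills each gap with an independent run of the required length, started at a uniform state and with its last move forced to be a reset.

In both experiments, the probability of a configuration in $\mathcal E$ is a product of the probabilities of its moves, marks, reset destinations, masks and added coins. These factors agree. In particular, the factor $\beta$ for the reset preceding a cell is supplied by the recorded final reset of $\xi_1$. The two laws thus coincide on $\mathcal E$, and differ in total variation by at most $\mathbb P(\mathcal E^c)$.

*Step 3: simulating the middle runs.* A tally determines the length of its piece, so the views determine the gap lengths. Given its reset positions, a middle run consists of independent pieces of prescribed lengths. By Lemma 4, the law of its tally does not depend on the sign. We may therefore always generate it with $+\theta$.

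It remains to account for $\chi_1$, which the view does not reveal. Call a step *idle* if it is a pause or a rest at state $0$ with mark $\circ$. Given everything else in the middle run, its idle steps are pauses independently with probability $p$. These choices affect neither the state counts nor the services.

A middle run contains at least $H/7$ disjoint pairs of consecutive steps before its last step. Each pair is independently a reset to $0$ followed by an idle step, with probability at least $\beta/7$. Since $\beta H/49\ge2n$, the run has at least $n$ idle steps except with probability $e^{-cn}$.

Use the coins $\chi_2,\dots,\chi_n$ of cell $k$ as the pause indicators of the first $n-1$ idle steps. This preserves the law of the run. The summary now depends on $\chi_1,\dots,\chi_n$ only through their sum, which the view reveals. The data-processing inequality completes the proof. ∎

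**Proof of Theorem 1.** Squared Hellinger distance is subadditive over products, and total variation is at most the $\ell_2$ distance between root densities. By Lemmas 6 and 7, the two laws of the summaries are within total variation
$$C\theta\sqrt K/n+CKe^{-cn}.$$
Take $\theta=c_0\min\{1,n/\sqrt K\}$ for a small universal $c_0$. Since $\beta H\ge C\log(2K)$, this distance is at most $1/3$. Every test between the two MDPs therefore errs with probability at least $1/3$ on one of them.

By Lemma 3, no estimate and no policy can have error below $v/4$ in both MDPs. The theorem follows from $n\ge\beta H/200$ and $H/\sqrt K=\sqrt{H^3/T}$. ∎

## VII. Convergence Analysis

Let $B=M-\mathbf 1\lambda^\top$, so that $B^t=M^t-\mathbf 1\lambda^\top$ for $t\ge1$. The definition of $\tau$ gives $\|B^t\|\le2\cdot2^{-\lfloor t/\tau\rfloor}$. Hence $\sum_{t\ge0}\|B^t\|\le4\tau$ and $\sum_{t\ge0}\|B^t\|^2\le8\tau$.

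Put $f(B)=B(I-B)^{-2}$ and $\Gamma=f(B)$, so that $\|\Gamma\|\le32\tau^2$. The visit counts of two adjacent stationary blocks satisfy
$$\mathrm{diag}(\lambda)^{-1}\mathrm{Cov}(N,N')=\sum_{i,j=0}^{L-1}B^{i+j+1}=\Gamma(I-B^L)^2.\tag{5}$$
The map $f$ is the Koebe function, which is injective on the unit disk. The next lemma inverts it stably for matrices, without assuming reversibility.

**Lemma 8 (Stable inversion).** *Let $G=\hat\Gamma-\Gamma$ satisfy $\|G\|\le10^{-5}\tau^{-2}$. Then $I+4\hat\Gamma$ has a principal square root $W$, and*
$$\|(W-I)(W+I)^{-1}-B\|\le2304\,\tau\|G\|.$$

*Proof.* Let $r=2304\tau\|G\|$, so that $16\tau r\le1/2$. On the ball $\|\Delta\|\le r$, define
$$\Phi(\Delta)=\sum_{t\ge0}B^t\big[B\Delta^2+(I-B)^2G(I-B-\Delta)^2\big]B^t .$$
Then $\|\Phi(\Delta)\|\le8\tau(2r^2+144\|G\|)\le r$. By Brouwer's theorem, $\Phi$ has a fixed point $\Delta$. With $\hat B=B+\Delta$, the fixed-point equation implies
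$$\Delta-B\Delta\hat B=(I-B)^2G(I-\hat B)^2 .$$

For complex $|z|\le1$, we have $\|(I-zB)^{-1}z\Delta\|\le4\tau r<1$, so $I-z\hat B$ is invertible. Thus $\hat B$ has spectral radius below one. Direct expansion gives
$$(I-B)^2\big[f(\hat B)-f(B)\big](I-\hat B)^2=(I-B)^2\hat B-B(I-\hat B)^2=\Delta-B\Delta\hat B .$$
Comparing the last two displays yields $f(\hat B)=\hat\Gamma$.

The matrix $W=(I+\hat B)(I-\hat B)^{-1}$ therefore satisfies $W^2=I+4\hat\Gamma$. Its spectrum lies in the open right half-plane, so it is the principal square root. Finally, $(W-I)(W+I)^{-1}=\hat B$. ∎

**Proof of Theorem 2.** Successive pairs $(N_i,N_i')$ are separated by $L$ unused steps. They can thus be coupled to i.i.d. stationary copies, except with probability $m2^{-\lfloor L/\tau\rfloor}\le\delta/4$.

By (F1), each centered count is sub-Gaussian with variance proxy $C\tau L$. Products of two such counts are sub-exponential with scale $C\tau L$. The hypothesis on $\eta$ ensures $m\ge C\iota$. By Bernstein's inequality and a union bound, the following hold except with further probability $\delta/4$:

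- every entry of the sample covariance has error at most $C\tau L\sqrt{\iota/m}$;
- $\|\hat\lambda-\lambda\|_\infty\le C\sqrt{\tau\iota/T}\le\lambda_{\min}/2$.

Combining these with (5), and using $L\ge\tau$, gives
$$\|\hat\Gamma-\Gamma\|\le\frac{Cd\tau L}{\lambda_{\min}}\sqrt{\frac\iota m}+\frac{C\tau^2}{\lambda_{\min}}\sqrt{\frac{\tau\iota}T}+\frac{C\tau^2}T\le\frac{C\eta}\tau .$$
Since $\eta\le c/\tau$, Lemma 8 applies and yields $\|\hat M-M\|\le C\eta$. Summing over actions does not increase the error, and projection at most doubles it. Hence $\|\hat{\mathcal P}-\mathcal P\|\le C\eta$.

On the same event, every pair is visited at least $\lambda_{\min}T/12$ times. Condition on the trajectory and apply (F2) to each pair with failure probability $\delta/(2d)$. This gives
$$\|\hat R-R\|_\infty\le C\bar\sigma\Big(\sqrt{\varepsilon_{\mathcal R}}+\sqrt{\iota/(\lambda_{\min}T)}\Big).$$
Finally, Bellman contraction and $\|V^*\|_\infty\le\bar R/(1-\gamma)$ imply
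$$\|\hat Q-Q^*\|_\infty\le\frac{\|\hat R-R\|_\infty}{1-\gamma}+\frac{\bar R\,\|\hat{\mathcal P}-\mathcal P\|}{(1-\gamma)^2},\tag{6}$$
which proves the theorem. ∎

## VIII. Conclusion

On a single trajectory, the state-corruption bias of `BR-Async-Q` is shared by every batched learner with epochs as long as its own. The bias can be removed exactly when $H=o(T^{1/3})$. Our bounds match in $H$ and $T$, and the level of the bias is tight in $\varepsilon_{\mathcal Y}$, $\gamma$ and $\bar R$. In the regime where the error decays, the optimal dependence on $d$, $\tau$ and $\lambda_{\min}$ remains open. Our adversary uses the history, as the model permits, and we do not know whether a memoryless adversary can enforce the same threshold.

## Appendix

### A. Proof of Lemma 1

Let $\phi_x(w)=\sqrt{\mathbb P(x-Z=w)}$. Since $\sum_z\min\{z,n-z\}^2\ge n^3/16$, changing one coordinate of $x$ by one moves $\phi_x$ by at most $4/n$ in $\ell_2$. Hence $\|\phi_x-\phi_y\|_{\ell_2}\le4|x-y|/n$.

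Work conditionally on $\mathcal G$, and take $D'$ independent of $(S,D)$. The law of $D-Z$ is $\bar\phi^2:=\mathbb E\phi_D^2$. Bayes' rule gives
$$\mathbb E[S\mid D-Z=w]-\mathbb ES=\frac{\mathbb E\big[S(\phi_D(w)-\bar\phi(w))(\phi_D(w)+\bar\phi(w))\big]}{\bar\phi(w)^2}.$$
By Cauchy–Schwarz, the square of this expression is at most $4\,\mathbb E[S^2(\phi_D(w)-\bar\phi(w))^2]/\bar\phi(w)^2$. The reverse triangle inequality in $L^2$ gives
$$(\phi_x(w)-\bar\phi(w))^2\le\mathbb E(\phi_x(w)-\phi_{D'}(w))^2 .$$
Multiplying by $\bar\phi(w)^2$ and summing over $w$ bounds the conditional mean square by $64n^{-2}\,\mathbb E[S^2|D-D'|^2]$. Average over $\mathcal G$ and apply Cauchy–Schwarz once more. ∎

### B. Proof of Lemma 2

Let $\mathbb P^\circ$ be the law under which the first triple also has the product distribution. Put $g=h\cdot\mathbb E[S\mid X_1,X_1',\chi_1]$. Then $\mathbb E^\circ g^2\le7\|S\|_2^2$, and under $\mathbb P^\circ$ the function $g$ has conditional mean zero given any one argument.

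Let $\bar g$ and $\bar h$ be the averages of $g$ and $h$ over the $n^3$ triples $(X_i,X_j',\chi_l)$. By exchangeability under $\mathbb P^\circ$, the density of $\mathcal X$ is $\bar h$, and $\mathbb E[S\mid\mathcal X]=\bar g/\bar h$.

In the expansion of $\mathbb E^\circ\bar g^2$, a term vanishes unless its two index triples agree in at least two positions. There are at most $3n^4$ such terms, so $\mathbb E^\circ\bar g^2\le21\|S\|_2^2/n^2$.

Next, $\mathbb E^\circ\bar h=1$, and changing one of the $3n$ variables changes $\bar h$ by at most $7/n$. McDiarmid's inequality gives
$$\mathbb P(\bar h<1/2)\le\mathbb P^\circ(\bar h<1/2)\le e^{-n/294}.$$
Splitting on this event, we obtain
$$\|\mathbb E[S\mid\mathcal X]\|_2^2\le2\,\mathbb E^\circ\bar g^2+\|S\|_4^2\,e^{-n/588}\le C\|S\|_4^2/n^2 .\qquad∎$$
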